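# Adversarially Replicable Bandits: Trade-Off Between Regret and Replicability

Claude

*Autonomous unpublished manuscript*

## Abstract

An online policy is $\rho$-replicable if two runs that share its random seed, but see independently drawn outcomes, choose the same action in every round with probability at least $1-\rho$. When the outcome distributions vary arbitrarily over time, the best regret of such a policy was known only to lie between $\sqrt T/\rho$ and $T^{5/6}\rho^{-1/3}$, and the upper bound required full information. We show that, for every fixed number of arms, the minimax expected regret is

$$\tilde\Theta\Big(\min\Big\{T,\ \frac{T^{3/4}}{\sqrt\rho},\ \frac{\sqrt T}{\rho^{2}}\Big\}\Big)$$

under both full information and bandit feedback. Our algorithm, `LAZY-MAD`, builds on the mixture design and confidence sequences that Wang et al. (2025) use to balance regret against inference in design-based bandits.

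## 1 Introduction

Replicability (Impagliazzo et al., 2022) asks an algorithm to return the same answer when it is rerun on fresh data with the same seed. For an adaptive experiment, the answer is the entire sequence of assignments. A second site following the same protocol should reproduce that sequence even though its outcomes contain different noise.

Most work on replicable bandits assumes stationary outcomes. A policy can then make a few decisions and commit to them. If the outcome distributions drift, the best arm can change many times, and the two runs must agree on the exact round of every reaction. Ahmadi et al. (2024) introduced this problem under the name *adversarial replicability*. For a fixed number of experts, they proved an upper bound $\tilde O(T^{5/6}\rho^{-1/3})$ and a lower bound $\Omega(\sqrt T/\rho)$. This leaves two questions: (i) what is the optimal regret, and (ii) what is possible when only the chosen arm is observed?

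Our starting point is the study of design-based bandits by Wang et al. (2025), which does not consider replicability. They mix a learning algorithm with randomized exploration, and use inverse probability weighting (IPW) to track cumulative contrasts uniformly over time. They show that regret $R$ buys estimation error of order $\sqrt{K/R}$ per round with $K$ arms. This idea suits replicability, because decisions based on accurate estimates are nearly the same in both runs. However, the cumulative error $T\sqrt{K/R}$ exceeds $R$ whenever $R\ll T^{2/3}$. We therefore let each arm occupy its own point on the regret–inference trade-off, and make the policy less sensitive to arms that it measures less accurately.

Our contributions are as follows.

- We prove a lower bound with three regimes. It holds with two arms and full information.
- We give a bandit algorithm that matches it in $T$ and $\rho$, up to logarithms. In particular, $\tilde O(\sqrt T)$ expected regret is attainable at any constant $\rho$.
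- We show that the $\sqrt T$ rate relies on cancellation between runs. For small constant $\rho$, the positive part of the regret must have expectation $\Omega(T^{3/4})$.

**Table 1.** Regret under time-varying outcomes, for fixed $K$ and $\rho\ge T^{-1/2}$, ignoring logarithms.

| Paper | Bandit | Replicable | Upper bound | Lower bound |
|---|---|---|---|---|
| Auer et al. (2002) | ✓ | × | $\sqrt T$ | $\sqrt T$ |
| Ahmadi et al. (2024) | × | ✓ | $T^{5/6}\rho^{-1/3}$ | $\sqrt T/\rho$ |
| **This paper** | ✓ | ✓ | $\min\{T^{3/4}/\sqrt\rho,\ \sqrt T/\rho^2\}$ | the same |

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the lower bound, and Section 5 gives the algorithm. All proofs are in the Appendix.

## 2 Related Work

**Replicable online learning.** Esfandiari et al. (2023) introduced replicable stochastic bandits. Recent work studies the cost of replicability in that model (Deb and Banerjee, 2026), as well as constrained and dueling variants (Bollini et al., 2026; Deb et al., 2026). The closest work is Ahmadi et al. (2024). To our knowledge, no earlier result covers bandit feedback with time-varying distributions. The single-block step of our lower bound follows the coin argument of Impagliazzo et al. (2022). Banihashem et al. (2026) show that replication errors compound under adaptive composition, and our proof exploits a similar effect.

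**Trade-off between inference and regret.** Simchi-Levi and Wang (2024) established this trade-off for stochastic bandits. Liang and Bojinov (2023) proposed the mixture adaptive design (MAD) for anytime-valid inference. Wang et al. (2025) obtained the design-based Pareto frontier and attained it with MAD.

**Other borrowed tools.** Lazy resampling comes from Kalai and Vempala (2005) and Geulen et al. (2010). Exponential weights with a separate temperature for each arm appear in Bubeck et al. (2017). Agarwal et al. (2017) change an arm's learning rate when its probability becomes small. Our corrective mode resembles the randomized debiasing of Rhee and Glynn (2015).

## 3 Preliminaries

### 3.1 Basic framework

There are $K$ arms and a known horizon $T$, with $2\le K\le T$. An instance is a sequence $\nu=(\nu_1,\dots,\nu_T)$ of distributions on $[0,1]^K$, fixed in advance. The reward vectors $Y_t\sim\nu_t$ are independent. Point masses give the usual design-based, or oblivious adversarial, model.

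In round $t$, a policy $\pi$ chooses an arm $A_t$ from its seed and its past observations. It observes $Y_{A_t,t}$ under bandit feedback, and all of $Y_t$ under full information. The arms may, for example, be the exposure super arms of a network experiment as in Wang et al. (2025).

### 3.2 Learning objectives

**Objective 1: Regret minimization.** With the supremum taken over deterministic reward tables, define

$$\mathcal R(T,\pi)=\sup_{Y}\Big\{\max_j\sum_{t=1}^T Y_{j,t}-\mathbb E\sum_{t=1}^T Y_{A_t,t}\Big\}.$$

By conditioning on the table, this also bounds the expected regret on every random instance.

**Objective 2: Replicability.** Run $\pi$ twice with the same seed, on independent tables $Y,Y'\sim\nu$. For $\rho\in(0,1]$, the policy is *$\rho$-replicable* if, for every $\nu$,

$$\mathbb P(A_t=A'_t\text{ for all }t\le T)\ge1-\rho .$$

## 4 Pareto optimality results

**Theorem 4.1.** There is a universal $c>0$ such that every $\rho$-replicable policy, even with full information, satisfies the following.

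(i) **(Expected regret)** $\mathcal R(T,\pi)\ge c\min\{T,\ T^{3/4}\rho^{-1/2},\ \sqrt T\rho^{-2}\}$.

(ii) **(Positive part)** If $\rho\le1/400$, then on some instance with means $\mu_{j,t}$,

$$\mathbb E\Big(\max_j\sum_t\mu_{j,t}-\sum_t\mu_{A_t,t}\Big)_+\ge c\min\{T,\ T^{3/4}\rho^{-1/2}\}.$$

**The sketch of proof.** Split time into $n$ blocks of length $\ell$. In each block, give the gap between two arms an independent random drift of size $\varepsilon$. The best arm in hindsight gains about $\varepsilon\ell\sqrt n$ over uniform play. To keep up, the policy must detect and follow the drift in about $\sqrt n$ blocks. Each such decision separates the two runs with probability about $1/(\varepsilon\sqrt\ell)$. Runs that have already separated may exploit all later blocks, but they contribute at most $\rho\varepsilon T$. Optimizing $n$ and $\varepsilon$ gives the three regimes.

The regimes meet at $\rho=T^{-1/2}$ and $\rho=T^{-1/6}$. In the last regime, halving the failure probability multiplies the regret by four.

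## 5 Confidence Sequence and Main Algorithm

Put $L=10\log T$ and $\sigma=16L\sqrt{KT}$. We write $\Delta f_t=f_t-f_{t-1}$ and $v_\pm=\max\{\pm v,0\}$.

Every random choice is made by *correlated sampling* (Kleinberg and Tardos, 2002; Holenstein, 2007), with a separate seed for each round and purpose. This procedure samples exactly from any distribution $Q$ on a finite set. When applied to $Q$ and $Q'$ with the same seed, its outputs differ with probability at most $\|Q-Q'\|_1$.

### 5.1 Multi-rate MAD and its confidence sequence

**Definition 5.1 (Multi-rate MAD).** Each arm has a scale $u_{j,t}\in\{1,2,4,\dots\}$, nondecreasing in $t$ and chosen before the arm of round $t$ is drawn. Draw $J_t=j$ with probability $1/(2Ku_{j,t})$, and $J_t=0$ with the remaining probability $1-\delta_t\ge1/2$. If $J_t\ne0$, play $J_t$. The *reference arm* $o_t$ is the first arm of smallest scale. The IPW estimates are

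$$\hat Y_{j,t}=2Ku_{j,t}\mathbf 1\{J_t=j\}Y_{j,t},\qquad Z_{j,t}=\sum_{s\le t}(\hat Y_{j,s}-\hat Y_{o_s,s}).$$

**Proposition 5.2 (Confidence sequence).** Suppose that all scales are at most $T$. Each of the following holds with probability at least $1-T^{-30}$.

(a) For a fixed table, $\big|Z_{j,t}-\sum_{s\le t}(Y_{j,s}-Y_{o_s,s})\big|\le\sigma u_{j,t}$ for all $j,t$.

(b) For two runs, $|Z_{j,t}-Z'_{j,t}|\le\sigma u_{j,t}$ for all $j$ and all $t$ up to which their scales agree.

Closeness of the estimates is not enough, because the timing of a switch depends on their increments. We therefore pass $Z$ through a filter before acting on it. The policy uses a *score* $x_j$, and the *backlog* $y_j=Z_j-x_j$ is released into the score at rate

$$\varphi_u(y)=\operatorname{sgn}(y)\min\Big\{2,\ \frac{e^{(|y|/(hu)-1)_+}-1}{T}\Big\},$$

where $h$ is a width parameter. Backlogs of size at most $hu$ are not released at all.

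### 5.2 Main algorithm

The parameters are a temperature $w$, a width $h$ with $\sigma\le h\le w/(2L)$, and a probability $\alpha$. Let $\bar u$ be the power of two in $[64L^2,128L^2)$, and define

$$\eta(r)=\min\{1,(e^{r-3L}-e^{-L})_+\},\qquad \kappa=\frac{\alpha}{64KL^2w}.$$

**Algorithm 1 (`LAZY-MAD`).** Choose the *corrective* mode with probability $\alpha$ and the *lazy* mode otherwise. The mode is kept for the whole horizon. Play proceeds in phases, and time is counted from the start of the phase. Each phase starts with $x=y=Z=0$, all scales equal to $1$, and $\lambda_0=w\log(2K)$. Write $d_{j,t}=\lambda_t-x_{j,t}$. In round $t$:

1. Independently for each arm, double its scale with probability $\eta\big(d_{j,t-1}/(wu_{j,t-1})\big)$.
2. Set $\Delta x_{j,t}=\varphi_{u_{j,t}}(y_{j,t-1})$ and $z_{j,t}=(\Delta x_{j,t})_+-(\Delta x_{j,t})_-/u_{j,t}$.
3. Choose the unique $\lambda_t$ for which $\sum_jP_{j,t}=1$, where
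$$P_{j,t}=\frac1{2Ku_{j,t}}+p_{j,t},\qquad p_{j,t}=\exp\Big(\frac{x_{j,t}-\lambda_t}{wu_{j,t}}\Big).$$
4. If $t=1$ or some scale was doubled, draw $I_t\sim p_t/(1-\delta_t)$. Otherwise put $\beta_t=2\|z_t\|_\infty/w$ and draw from $\{\text{keep}\}\cup[K]$. With probability $e^{-\beta_t}$, keep $I_t=I_{t-1}$. With probability $(p_{j,t}-e^{-\beta_t}p_{j,t-1})/(1-\delta_t)$, set $I_t=j$.
5. Draw $J_t$ as in Definition 5.1, and play it if $J_t\ne0$. If $J_t=0$, the lazy mode plays $I_t$. The corrective mode instead plays $j$ with probability $s_{j,t}/(2K(1-\delta_t))$, and $o_t$ with the remaining probability, where $s_{j,t}=\min\{1,(y_{j,t-1})_+/(hu_{j,t})\}$.
6. Update $Z_t$ and set $y_t=Z_t-x_t$.
7. If $\alpha>0$, toss a coin with success probability $\kappa\sum_j(\Delta x_{j,t})_+$. If it succeeds, or if $\min_ju_{j,t}\ge\bar u$, start a new phase with $w$ and $h$ doubled. If $\alpha=0$, there is a single phase.

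**Theorem 5.3.** Let $C$ be a sufficiently large universal constant. In (i) and (ii), play a fixed arm instead of Algorithm 1 if the initial $w$ exceeds $T$.

(i) **(Small $\rho$)** With $\alpha=0$, $w=CL^{3/2}(KT)^{3/4}\rho^{-1/2}$ and $h=w^2/(2LT)$, the policy is $\rho$-replicable and has regret $O\big(L^{7/2}(KT)^{3/4}\rho^{-1/2}\big)$.

(ii) **(Large $\rho$)** With $\alpha=\rho/(5000KL)$, initial $w=CL^5K^{7/2}\sqrt T\rho^{-2}$ and $h=\alpha w/(32KL)$, the policy is $\rho$-replicable and has regret $O\big(L^7K^{7/2}\sqrt T\rho^{-2}\big)$.

(iii) **(Pareto-optimality)** For fixed $K$ and every $\rho$, the better tuning matches Theorem 4.1(i) up to a factor $O(\log^7T)$.

The filter makes the lazy mode react late, so it loses reward when the contrasts oscillate. The corrective mode reacts at once and gains from the same oscillations. We count that mode as a replication failure. In (ii), its expected gain pays for both the lazy mode's loss and the next, coarser phase.

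Ignoring $K$ and logarithms, tuning (ii) is preferable when $\rho>T^{-1/6}$. Its guarantee concerns expected regret, and Theorem 4.1(ii) shows that it cannot extend to the positive part. We do not determine the optimal dependence on $K$, nor the optimal rate for the positive part.

## A Notations

The following quantities refer to one phase.

| Symbol | Meaning |
|---|---|
| $\tau$ | Last round of the phase |
| $m_t=\lVert z_t\rVert_\infty+\lvert\Delta\lambda_t\rvert$ | Movement in round $t$ |
| $M=\sum_{t\le\tau}m_t$ | Total movement |
| $\Gamma=\sum_{t\le\tau}\sum_j(\Delta x_{j,t})_+$ | Total upward movement of the scores |
| $U_t=\sum_ju_{j,t}P_{j,t}\ge1$ | Mean scale under $P_t$ |
| $\Lambda=11KL\bar uw$ | Bound on $\lvert\lambda_t\rvert$ (Lemma D.2) |
| $\mathcal E$ | The event in Proposition 5.2(a) |

## B Proof of Theorem 4.1

**Lemma B.1.** Let $\theta$ be uniform on $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1/2$. Given $\theta$, let $X_1,\dots,X_\ell$ be independent signs with mean $\theta$. Let $S$ be a function of these signs, and let $V\in[-\ell,\ell]$ be a function of $S$. Put $f(\theta)=1-\max_s\mathbb P_\theta(S=s)$. Then

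$$|\mathbb E[\theta V]|\le16\varepsilon\ell(1+\varepsilon\sqrt\ell)\,\mathbb Ef(\theta).$$

*Proof.* Suppose first that $f<1/2$ everywhere. By continuity, the most likely value $s^*$ of $S$ does not depend on $\theta$. Since $\mathbb E\theta=0$,

$$|\mathbb E[\theta V]|=|\mathbb E[\theta(V-V(s^*))]|\le2\varepsilon\ell\,\mathbb Ef.$$

Otherwise $f(\theta_0)\ge1/2$ for some $\theta_0$. The KL divergence per sign is at most $\frac43(\theta-\theta_0)^2$. By Pinsker's inequality, the total variation distance between the two samples is at most $\sqrt\ell|\theta-\theta_0|$. Hence $f\ge1/4$ on an interval of length at least $\min\{\varepsilon,1/(4\sqrt\ell)\}$, and $\mathbb Ef\ge1/(32(1+\varepsilon\sqrt\ell))$. Now use $|\mathbb E[\theta V]|\le\varepsilon\ell/2$. ∎

*Proof of Claim (i).* Take $n$ blocks of length $\ell=\lfloor T/n\rfloor$, and independent drifts $\theta_b$ uniform on $[-\varepsilon,\varepsilon]$. In block $b$, draw independent signs $X_t$ with mean $\theta_b$. Arms 1 and 2 receive $(1+X_t)/2$ and $(1-X_t)/2$. All other rewards are zero.

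Let $V_b$ be the number of plays of arm 1 in block $b$, minus the number of plays of arm 2. The choice $A_t$ precedes $X_t$, so Jensen's inequality gives

$$2\mathcal R(T,\pi)\ge\ell\,\mathbb E\Big|\sum_b\theta_b\Big|-\sum_b\mathbb E[\theta_bV_b].\tag{1}$$

By Khintchine's inequality, $\mathbb E|\sum_b\theta_b|\ge\mathbb E\sum_b|\theta_b|/\sqrt{2n}\ge\varepsilon\sqrt n/3$.

Consider a second run with the same seed and drifts. Let $\mathcal G_b$ be generated by the seed and by the drifts and data of both runs before block $b$. Let $E_b\in\mathcal G_b$ be the event that the runs agree before block $b$.

Given $\mathcal G_b$, the drift $\theta_b$ is uniform, and the first run's action string $S$ in block $b$ is a function of its signs in that block. Let $f_b$ be the corresponding function in Lemma B.1. Given also $\theta_b$, the two action strings are independent, so they differ with probability at least $f_b(\theta_b)$. The events "the first disagreement is in block $b$" are disjoint. Therefore $\sum_b\mathbb E[\mathbf 1_{E_b}f_b(\theta_b)]\le\rho$, and Lemma B.1 yields

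$$\sum_b\mathbb E\Big[\mathbf 1_{E_b}\big|\mathbb E[\theta_bV_b\mid\mathcal G_b]\big|\Big]\le16\rho\varepsilon\ell(1+\varepsilon\sqrt\ell).\tag{2}$$

Since $\mathbb P(E_b^c)\le\rho$ and $|\theta_bV_b|\le\varepsilon\ell$, we obtain

$$2\mathcal R(T,\pi)\ge\varepsilon\ell\Big[\frac{\sqrt n}3-16\rho(1+\varepsilon\sqrt\ell)-\rho n\Big].\tag{3}$$

Suppose $\rho\le1/400$, and choose

$$N=\min\{\rho^{-2},\max\{1,\rho\sqrt T\}\},\qquad n=\lceil N/1000\rceil,\qquad\varepsilon=\min\Big\{\frac12,\frac n{160\rho\sqrt T}\Big\}.$$

Then $16\rho\le0.04\sqrt n$, $16\rho\varepsilon\sqrt\ell\le0.1\sqrt n$ and $\rho n\le0.05\sqrt n$. Thus $\mathcal R(T,\pi)=\Omega(\varepsilon T/\sqrt N)$. The cases $N=1$, $N=\rho\sqrt T$ and $N=\rho^{-2}$ give the orders $T$, $T^{3/4}\rho^{-1/2}$ and $\sqrt T\rho^{-2}$, respectively.

If $\rho>1/400$, fair signs already give $\mathcal R(T,\pi)\ge\frac12\mathbb E|\sum_tX_t|=\Omega(\sqrt T)$. ∎

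*Proof of Claim (ii).* Let $E$ be the event that the runs agree throughout. On $E$, twice the regret in (ii) is at least $\ell|\sum_b\theta_b|-\sum_b\mathbf 1_{E_b}\theta_bV_b$.

Split the last sum into its compensator and a martingale $W$. The compensator is bounded in $L^1$ by (2). Both $W$ and $\ell\sum_b\theta_b$ have $L^2$ norm at most $\varepsilon\ell\sqrt n$, and $\mathbb EW=0$. By Cauchy–Schwarz, restricting these two terms to $E$ costs at most $2\sqrt\rho\,\varepsilon\ell\sqrt n$.

Hence (3) holds for the positive part, with $\rho n$ replaced by $0.1\sqrt n$. Take $N=\max\{1,\rho\sqrt T\}$ and define $n,\varepsilon$ as before. Some value of the drifts attains the average. ∎

## C Proof of Proposition 5.2

We use the inequality of Freedman (1975). A martingale started at zero, with increments bounded by $b$ and predictable variation at most $v$, ever exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ab/3))$.

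Fix $j$ and a power of two $u\le T$. The error in (a) is a martingale. Stop it before the first round with $u_{j,t}>u$. Since $u_{o_t,t}\le u_{j,t}$, its increments are at most $3Ku$ in absolute value, and their conditional variances are at most $4Ku$. It therefore exceeds $\sigma u$ with probability at most

$$2\exp\big(-\sigma^2/(8KT+2K\sigma)\big)\le2e^{-4L}.$$

A union bound over at most $KL$ pairs $(j,u)$ proves (a).

For (b), while the scales agree, the runs share $J_t$ and $o_t$. The vectors $Y_t,Y'_t$ are independent of the past, independent of each other and identically distributed. Thus $\xi_{j,t}=\Delta Z_{j,t}-\Delta Z'_{j,t}$ satisfies

$$\mathbb E[\xi_{j,t}\mid\text{past}]=0,\qquad\mathbb E[\xi_{j,t}^2\mid\text{past}]\le2Ku_{j,t},\qquad|\xi_{j,t}|\le2Ku_{j,t}.\tag{4}$$

The same argument applies, after also stopping when the scales first differ. ∎

## D Proof of Theorem 5.3

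We first analyze one phase, conditionally on the history at its start. The *state* $(u,x,y,Z,\lambda)$ and the phase boundaries depend only on the exploration data and the coins of steps 1 and 7. In particular, they depend neither on the mode nor on the draws in step 4.

**Lemma D.1.** The following hold surely, for all $j$ and $t\le\tau$.

(a) $u_{j,t}\le T$, $\ \Delta\lambda_t\le\max_i(\Delta x_{i,t})_+$, and $0\le d_{j,t}\le4Lwu_{j,t}$.

(b) $M\le8T+Lw$.

(c) $U_t+\sum_{s\le t}\sum_ju_{j,s}|\Delta P_{j,s}|\le2M/w+L$.

*Proof.* (a) We use induction on $t$. The bound on $\Delta\lambda$ in earlier rounds shows that $d_j$ grows by at most $4$ per round, so $d_{j,t-1}\le Lw+4T$. Doubling a scale $u$ requires $d_{j,t-1}>2Lwu$. This gives $2u<8T/(Lw)\le T$.

Now evaluate the total mass in step 3 at $\lambda_{t-1}+\max_i(\Delta x_{i,t})_+$. An arm whose scale is unchanged gains no mass. A doubled arm loses exploration mass $1/(4Ku)$, and its exponential term is at most $e^{-L}\le1/(4Ku)$. The total is therefore at most $1$, which proves the bound on $\Delta\lambda_t$.

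The ratio $d_j/(wu_j)$ starts below $L$ and grows by at most $4/w\le1$ per round. Once it reaches $3L+1$, the scale surely doubles. Hence the ratio never exceeds $3L+2\le4L$. It is nonnegative because $p_j\le1$.

(b) We have $\|z_t\|_\infty\le2$, $(\Delta\lambda_t)_+\le2$, $\lambda_0\le Lw$ and $\lambda_\tau\ge x_{1,\tau}\ge-2T$. Combine these with

$$\sum_t|\Delta\lambda_t|=2\sum_t(\Delta\lambda_t)_++\lambda_0-\lambda_\tau.\tag{5}$$

(c) Put $\tilde p_j=\exp(-d_{j,s-1}/(wu_{j,s}))$. This equals $p_{j,s-1}$ unless the scale doubles, in which case both are at most $T^{-10}$. The inequality $1-e^{-v}\le v$ gives

$$u_{j,s}(p_{j,s}-\tilde p_j)\le p_{j,s}(\Delta x_{j,s}-\Delta\lambda_s)/w\le p_{j,s}m_s/w.$$

There are at most $K\log_2T\le T^2$ doublings, so $\sum_{s,j}u_{j,s}(\Delta p_{j,s})_+\le M/w+T^{-7}$. Summation by parts gives

$$\sum_{s\le t}\sum_ju_{j,s}\Delta p_{j,s}\ge\sum_ju_{j,t}p_{j,t}-\tfrac12-T^{-7}.$$

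Using $|v|=2v_+-v$, the terms involving $p$ contribute at most $2M/w+1$ to (c). The exploration terms contribute at most $\frac12+\frac12\log_2T\le L-1$. ∎

By (a), $p_{j,t}\ge e^{-\beta_t}p_{j,t-1}$ in rounds without doubling, so step 4 is well defined. By induction, $I_t$ has law $p_t/(1-\delta_t)$ given the state trajectory. Thus, given the state history through step 3, the lazy mode plays $j$ with probability $P_{j,t}$.

**Lemma D.2.** On $\mathcal E$, we have $|y_{j,t}|\le Lhu_{j,t}\le wu_{j,t}/2$. If $\alpha>0$, then on $\mathcal E$ also

$$|\lambda_t|\le\Lambda,\qquad\sum_{t\le\tau}\frac{\Delta Z_{j,t}}{u_{j,t}}\ge-2\Lambda,\qquad M\le4\Gamma+3K\Lambda.$$

*Proof.* Put $H=1+\log(1+2T)$, so that $\varphi_u(y)=2$ for $y\ge Hhu$. Let $s\le t$ be the last round with $y_{j,s-1}\le Hhu_{j,s}$. On $\mathcal E$, we have $Z_{j,t}-Z_{j,s-1}\le t-s+1+2hu_{j,t}$. Also $x_{j,t}-x_{j,s-1}\ge2(t-s)-2$. Hence $y_{j,t}\le(H+2)hu_{j,t}+3\le Lhu_{j,t}$. The lower bound is symmetric.

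Let $\alpha>0$. By step 7, the reference arm has scale at most $\bar u$. Divide the phase into stretches on which the reference arm $o$ and its scale $u$ are constant. Each pair $(o,u)$ occurs at most once. From the round before a stretch to its end, $Z_o$ is constant and $\lambda=Z_o-y_o+d_o$. So $\lambda$ varies by at most $5Lwu$ there. Summing over pairs gives $|\lambda_t|\le Lw+10KL\bar uw\le\Lambda$.

Let $t_k$ be the last round of the phase with $u_{j,t}\le2^k$. For $F=x$ or $F=Z$, we have $F_{j,t}\ge-\Lambda-5Lwu_{j,t}$. Therefore

$$\sum_{t\le\tau}\frac{\Delta F_{j,t}}{u_{j,t}}=\sum_{k\ge0}2^{-k-1}F_{j,t_k}\ge-\Lambda-5Lw\sum_{k\ge0}2^{-k-1}\min\{2^k,T\}\ge-2\Lambda.$$

Finally, $|z_{j,t}|\le2(\Delta x_{j,t})_+-\Delta x_{j,t}/u_{j,t}$, so $\sum_t\|z_t\|_\infty\le2\Gamma+2K\Lambda$. By (5), $\sum_t|\Delta\lambda_t|\le2\Gamma+2\Lambda$. Adding these bounds proves the last claim. ∎

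**Lemma D.3 (Regret in a phase).** Fix a reward table and an arm $*$. The expected regrets of the two modes against $*$ satisfy

$$R^{\rm lazy}\le3L^2w+w-\frac w2\mathbb Eu_{*,\tau}+\frac{2Lh}w\mathbb E[M\mathbf 1_{\mathcal E}],$$

$$R^{\rm corr}\le2\Lambda+w+\frac w2\mathbb Eu_{*,\tau}+\frac{3KT}h-\frac{\mathbb E\Gamma}{2K}\qquad(\alpha>0).$$

*Proof. Lazy mode.* The estimates are unbiased, and $\{t\le\tau\}$ is determined before round $t$. Hence $R^{\rm lazy}=\mathbb E[Z_{*,\tau}-\sum_tP_t\cdot\Delta Z_t]$. Define

$$\Phi(x;u)=\min_\lambda\Big\{\lambda+\sum_j\Big[\frac{x_j-\lambda}{2Ku_j}+wu_je^{(x_j-\lambda)/(wu_j)}\Big]\Big\}.$$

This function is convex in $x$. At $(x_t;u_t)$, the minimizer is $\lambda_t$ and the gradient is $P_t$. Evaluating at $\lambda_{t-1}$ shows that doubling a scale $u$ raises $\Phi(x_{t-1};\cdot)$ by at most

$$\frac{d_{j,t-1}}{4Ku}+2wue^{-L}\le\frac{2Lw}K.$$

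Let $c_t$ be the total of these bounds in round $t$, so that $\sum_tc_t\le2L^2w$.

Put $\Psi_t=\Phi(x_t;u_t)+P_t\cdot y_t$. Convexity and the identity $\Delta x_t+y_t=y_{t-1}+\Delta Z_t$ give

$$\Delta\Psi_t\le P_t\cdot\Delta Z_t+\Delta P_t\cdot y_{t-1}+c_t.\tag{6}$$

We have $\Psi_0\le Lw$. By Lemma D.1(a) and the inequality $d+We^{-d/W}\ge W$,

$$\Phi(x_\tau;u_\tau)\ge x_{*,\tau}+wu_{*,\tau}-2Lw.$$

On $\mathcal E$, Lemmas D.1(c) and D.2 give $y_{*,\tau}\le wu_{*,\tau}/2$ and

$$|P_\tau\cdot y_\tau|+\sum_t|\Delta P_t\cdot y_{t-1}|\le Lh(2M/w+L).$$

Summing (6), we conclude that on $\mathcal E$,

$$Z_{*,\tau}-\sum_tP_t\cdot\Delta Z_t+\frac w2u_{*,\tau}\le3L^2w+\frac{2Lh}wM.$$

The left side is always at most $4T^3+wT$, so $\mathcal E^c$ contributes at most $w$ to its expectation.

*Corrective mode.* Since $\Delta Z_{o_t,t}=0$,

$$R^{\rm corr}=\mathbb E\Big[Z_{*,\tau}-\frac1{2K}\sum_{t,j}\frac{\Delta Z_{j,t}}{u_{j,t}}\Big]-\frac1{2K}\mathbb E\sum_{t,j}s_{j,t}\Delta Z_{j,t}.$$

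By Lemma D.2, the bracket is at most $2\Lambda+wu_{*,\tau}/2$ on $\mathcal E$. The complement again contributes at most $w$.

For the last term, let $S_u(y)=\int_0^{y_+}\min\{1,v/(hu)\}\,dv$. This function is nonnegative and nonincreasing in $u$, and its derivative is $1/(hu)$-Lipschitz. The filter vanishes on $[-hu,hu]$, so $s_{j,t}\Delta x_{j,t}=(\Delta x_{j,t})_+$. Thus

$$S_{u_{j,t}}(y_{j,t})-S_{u_{j,t-1}}(y_{j,t-1})\le s_{j,t}\Delta Z_{j,t}-(\Delta x_{j,t})_++\frac{(\Delta Z_{j,t}-\Delta x_{j,t})^2}{2hu_{j,t}}.$$

The final fraction has conditional mean at most $(4Ku_{j,t}+9)/(2hu_{j,t})\le5K/h$. Summing gives $\mathbb E\sum_{t,j}s_{j,t}\Delta Z_{j,t}\ge\mathbb E\Gamma-5K^2T/h$, which completes the proof. ∎

**Lemma D.4 (Replicability in a phase).** Suppose that two lazy runs start a phase in the same round. Put $\bar M=\mathbb EM+Lw$. The probability that any of their random choices differs during the phase is at most

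$$T^{-30}+O\bigg(\frac Kw\sqrt{\frac{T\bar M}h}+\frac{KL\sigma\bar M}{w^2}\bigg).$$

*Proof.* Write $\mathsf Df=f-f'$ for the difference between the runs. We sum the probabilities that each choice is the first to differ. At a cost of $T^{-30}$, we count only choices made while the bounds of Proposition 5.2(b) have held so far. Equal scales imply equal $J_t$, so only steps 1, 4 and 7 matter.

*The states are close.* Put $e_{j,t}=\mathsf Dy_{j,t}$. The filter is nondecreasing with slope at most $3/h\le1$. Hence $\mathsf D\Delta x_{j,t}=a_{j,t}e_{j,t-1}$ for some $a_{j,t}\in[0,1]$, and

$$e_{j,t}=(1-a_{j,t})e_{j,t-1}+\xi_{j,t},\qquad\mathsf Dx_{j,t}=(1-a_{j,t})\mathsf Dx_{j,t-1}+a_{j,t}\mathsf DZ_{j,t-1}.\tag{7}$$

The second identity gives $|\mathsf Dx_{j,t}|\le\sigma u_{j,t}$.

For fixed scales, differentiate step 3 in a direction $v$ with $|v_j|\le\sigma u_j$:

$$\dot\lambda=\frac{\sum_jp_jv_j/u_j}{\sum_jp_j/u_j},\qquad\dot p_j=\frac{p_j(v_j-\dot\lambda)}{wu_j}.$$

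It follows that $\|\dot p\|_1\le2\sigma/w$. Cauchy–Schwarz and $\sum_jp_j\ge1/2$ give $|\dot\lambda|\le2\sigma U$. The function $\lambda(x)$ is convex, since its epigraph is a sublevel set of a sum of exponentials. Its change along a segment is therefore bounded by its derivatives at the endpoints. We obtain

$$\|\mathsf Dp_t\|_1\le2\sigma/w,\qquad|\mathsf D\lambda_t|\le2\sigma\max\{U_t,U_t'\}.\tag{8}$$

*The increments are close.* Let $\chi_t$ indicate that round $t$ belongs to the phase and that all choices through its step 1 agree. The ratio $\chi_t/u_{j,t}$ is nonincreasing. By (4) and (7),

$$\mathbb E\frac{\chi_te_{j,t}^2}{u_{j,t}}\le\mathbb E\frac{\chi_{t-1}e_{j,t-1}^2}{u_{j,t-1}}-\mathbb E\frac{\chi_ta_{j,t}e_{j,t-1}^2}{u_{j,t}}+2K.$$

Summing yields $\mathbb E\sum_{t,j}\chi_ta_{j,t}e_{j,t-1}^2/u_{j,t}\le2K^2T$.

As a function of the backlog, $z_j$ is nondecreasing. Its slope is at most that of $\varphi_u$, and also at most $(|z_j|+1/T)/(hu)$. Multiplying the two resulting bounds on $|\mathsf Dz_{j,t}|$ gives

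$$|\mathsf Dz_{j,t}|^2\le\frac{m_t+m'_t+1/T}h\cdot\frac{a_{j,t}e_{j,t-1}^2}{u_{j,t}}.$$

By Cauchy–Schwarz,

$$\mathbb E\sum_t\chi_t\|\mathsf Dz_t\|_\infty\le2K\sqrt{T\bar M/h}.\tag{9}$$

*Step 1.* Write $\eta_j,\eta'_j$ for the two doubling probabilities. The slope of $\eta$ is at most $\eta+e^{-L}$, so (8) gives

$$|\eta_j-\eta'_j|\le(\eta_j+\eta'_j+e^{-L})\,\frac{3\sigma}w\max\{U_{t-1},U'_{t-1}\}.$$

Under the expectation, $\eta_j$ and $\eta'_j$ may be replaced by the indicators of the corresponding doublings. Each run has at most $KL$ doublings. Also $\mathbb E\max_tU_t\le2\bar M/w$ by Lemma D.1(c). The total contribution is $O(KL\sigma\bar M/w^2)$.

*Step 4.* There are at most $KL+1$ fresh draws. By (8), they contribute $O(KL\sigma/w)$.

In any other round, $|\Delta\lambda_t|\le2$. Put $g_j(v,l)=e^{(v_j-l)/(wu_j)}-1$, so that $\Delta p_{j,t}=p_{j,t-1}g_j(\Delta x,\Delta\lambda)$. Then

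$$\begin{aligned}\mathsf D\Delta p_{j,t}={}&(\mathsf Dp_{j,t-1})\,g_j(\Delta x,\Delta\lambda)\\&+p'_{j,t-1}\big[g_j(\Delta x,\Delta\lambda)-g_j(\Delta x',\Delta\lambda)\big]\\&+p'_{j,t-1}\big[g_j(\Delta x',\Delta\lambda)-g_j(\Delta x',\Delta\lambda')\big].\end{aligned}$$

All exponents are at most $4/w\le1/2$ in absolute value, and $|\mathsf D\Delta x_j|/u_j\le|\mathsf Dz_j|$. The first two vectors on the right therefore have $\ell_1$ norms at most $4\sigma m_t/w^2$ and $2\|\mathsf Dz_t\|_\infty/w$.

The entries of the third vector all have the same sign, and the left side sums to zero over $j$. So the norm of the third vector is at most the sum of the other two norms. The two distributions on $\{\text{keep}\}\cup[K]$ are thus at $\ell_1$ distance at most

$$3|\mathsf D\beta_t|+2\|\mathsf D\Delta p_t\|_1+2\beta_t\|\mathsf Dp_{t-1}\|_1=O\Big(\frac{\|\mathsf Dz_t\|_\infty}w+\frac{\sigma m_t}{w^2}\Big).$$

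*Step 7.* The success probabilities differ by at most $\kappa K\|\mathsf Dz_t\|_\infty\le\|\mathsf Dz_t\|_\infty/w$. The other stopping condition depends only on the scales.

Summing these contributions and applying (9) proves the lemma. ∎

*Proof of Theorem 5.3, Claim (i).* If $w>T$, a fixed arm is perfectly replicable and has regret at most $w$. Otherwise $\rho\ge T^{-1/2}$, and $\sigma\le h\le w/(2L)$ for large $C$.

There is one phase. Lemma D.1(b) gives $\bar M\le4LT$, and Lemma D.3 gives regret $O(L^2w)$. By Lemma D.4, the runs differ with probability at most

$$T^{-30}+O\big(L^3(KT)^{3/2}/w^2\big),$$

which is at most $\rho$ for large $C$. ∎

*Proof of Theorem 5.3, Claim (ii).* Again we may assume that the initial $w$ is at most $T$. The condition $\sigma\le h\le w/(2L)$ holds in every phase.

The mode is independent of the state, so the regret in a phase is $(1-\alpha)R^{\rm lazy}+\alpha R^{\rm corr}$. We have $2Lh/w=\alpha/(16K)$ and $\alpha\le1/4$. By Lemmas D.2 and D.3, this regret is at most

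$$3L^2w+w+3\alpha\Lambda+\frac{3\alpha KT}h-\frac w4\mathbb Eu_{*,\tau}-\frac\alpha{4K}\mathbb E\Gamma.$$

The tuning gives $3\alpha\Lambda\le L^2w$ and $3\alpha KT/h=96K^2LT/w\le w$. The positive terms therefore total at most $B=8L^2w$.

The coin in step 7 succeeds during the phase with probability exactly $\kappa\,\mathbb E\Gamma$, and $\alpha/(4K)=2B\kappa$. If the other stopping condition holds, then $wu_{*,\tau}/4\ge w\bar u/4\ge2B$. Hence the regret in the phase is at most

$$B-2B\,\mathbb P(\text{another phase starts}).$$

The next phase has $B$ doubled. These bounds telescope, and the total regret is at most the initial value of $B$.

For replicability, $\kappa\,\mathbb E\Gamma\le1$ and Lemmas D.1(b) and D.2 give $\bar M=O(KL^2w/\alpha)$ in every phase. This holds for every table, and hence for every instance. The bound of Lemma D.4 becomes

$$T^{-30}+O\Big(\frac{K^{5/2}L^4\sqrt T}{\alpha w}\Big).$$

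There are at most $T$ phases, and $w$ doubles each time. The sum of these bounds is at most $\rho/2$ for large $C$. The corrective mode adds probability $\alpha\le\rho/2$. ∎

*Proof of Theorem 5.3, Claim (iii).* Combine (i), (ii) and the trivial bound $T$ with Theorem 4.1(i). The lower bound allows full information and the algorithm uses only bandit feedback, so the rate is the same in both models. ∎
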